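\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{\mathrm{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Quadratic comparison inequalities]{The quadratic comparison inequalities for Gaussian maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all continuous quadratic forms $Q$ on the Gaussian Sobolev space $\D^{1,2}$ such that, in every dimension, $Q(\max_i X_i)$ is a non-decreasing function of the distances induced by the centered Gaussian vector $X$. They are the mixtures of an explicit one-parameter family. The parameters $1$, $0$ and $-1$ give the Sudakov--Fernique inequality, Chevet's inequality and Fernique's inequality for the squared range. In particular, exactly three non-zero orthogonal projections satisfy Chevet's theorem. The new inequalities extend, with an additive shift, to the smooth maxima of Gu\'edon and Souli. For each negative parameter and in large even dimension, the regular simplex is not the maximizer among vectors with unit variances.
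\end{abstract}

\maketitle

\section{Introduction}
The expected maximum of a centered Gaussian vector grows with the distances between its coordinates. This principle underlies much of the theory of Gaussian processes, and in convex geometry it says that mean width does not increase under contractions. The second moment of the maximum has no such property, since adding one Gaussian variable to all the coordinates leaves the distances unchanged. Chevet \cite{Chevet} found that monotonicity is restored when the linear part of the maximum is removed by an orthogonal projection. Gu\'edon and Souli \cite{GS} recently extended her theorem by keeping the projection and replacing the maximum with other functions.

In this article we keep the maximum and vary the projection. \emph{For which orthogonal projections, and more generally for which quadratic forms, does Chevet's theorem hold?} We give a complete answer for forms that are continuous on the Gaussian Sobolev space. It involves a new one-parameter family of comparison inequalities, which joins three classical ones. We then examine whether the regular simplex maximizes the new functionals.

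\subsection{Notations}
The probability space is generated by independent standard Gaussian variables $g_1,g_2,\dots$, and $\HH$ is their closed span in $\mathrm{L}^2$. All Gaussian vectors have their coordinates in $\HH$, and so are centered. For such a vector $X$ in $\R^n$ and $i,j\in[n]=\{1,\dots,n\}$, put
\[
M_X=\max_{i\in[n]}X_i,\qquad \dd_X(i,j)^2=\E\left[(X_i-X_j)^2\right],
\]
and let $\HH_X$ be the span of the $X_i$. We write $X\preceq Y$ if $X$ and $Y$ have the same dimension and $\dd_X(i,j)\le \dd_Y(i,j)$ for all $i,j$. For $\rho\in[-1,1]$ we set
\[
\bar\rho=\sqrt{1-\rho^2},\qquad X^\rho=\rho X+\bar\rho X',
\]
where $X'$ is an independent copy of $X$. The vector $(1,\dots,1)$ is denoted by $\one$. A function on $\R^n$ has moderate growth if it is $O(\e^{a|x|^2})$ for every $a>0$.

We use a few standard facts on Wiener chaos, see \cite{Janson,Nualart}. Let $(h_k)_{k\ge0}$ be the orthonormal Hermite polynomials. The $k$-th chaos is the closed span of the variables $h_k(\xi)$, with $\xi$ a unit vector of $\HH$, and $\E[h_k(\xi)h_k(\zeta)]=(\E[\xi\zeta])^k$ for unit vectors $\xi,\zeta$. Let $J_k$ be the orthogonal projection onto this chaos, and let
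\[
w_k(F)=\E\left[(J_kF)^2\right].
\]
Thus $w_0(F)=(\E F)^2$. If $f(X)\in \mathrm{L}^2$, then $J_1f(X)=\proj_{\HH_X}f(X)$ and
\begin{equation}\label{eq:mehler}
\E\left[f(X)f(X^\rho)\right]=\sum_{k\ge0}\rho^k\,w_k(f(X)).
\end{equation}
The Gaussian Sobolev space $\D=\D^{1,2}$ is defined by the norm
\[
\|F\|_\D^2=\sum_{k\ge0}(k+1)w_k(F).
\]
If $F=u(\xi_1,\dots,\xi_d)$, with $u$ Lipschitz and the $\xi_i$ orthonormal in $\HH$, then $\sum_k k\,w_k(F)=\E|\nabla u(\xi)|^2$. In particular $M_X\in\D$.

\subsection{Main results and organization of the paper}
We start from three known inequalities. The first is the Sudakov--Fernique inequality. The second is Chevet's theorem, in the form recalled in \cite[Theorem 1.2]{GS}. The third is the quadratic case of Fernique's comparison of ranges, see also \cite[Theorem 1]{Vitale}.

\begin{theorem}[\cite{Sudakov,Fernique,Chevet}]\label{thm:known}
If $X\preceq Y$, then
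\begin{align*}
\E M_X&\le \E M_Y,\\
\E\big[(\proj_{\HH_X^\perp}M_X)^2\big]&\le \E\big[(\proj_{\HH_Y^\perp}M_Y)^2\big],\\
\E\big[(\max_iX_i-\min_iX_i)^2\big]&\le \E\big[(\max_iY_i-\min_iY_i)^2\big].
\end{align*}
\end{theorem}

Later extensions allow non-zero means \cite{Vitale,Chatterjee}, treat higher moments under stronger hypotheses on the covariances \cite{Vitale,Diaconu}, or replace $X$ by a non-Gaussian vector \cite{NPV}. The closest work is \cite{GS}, where the second inequality is proved for a class of smooth maxima.

Each of the three inequalities says that $\|\Pi M_X\|_2\le\|\Pi M_Y\|_2$ for an orthogonal projection $\Pi$, namely $J_0$, $\mathrm{Id}-J_1$ and $\sum_kJ_{2k}$ respectively. This suggests a definition. We call a continuous quadratic form $Q$ on $\D$ \emph{monotone} if
\[
Q(M_X)\le Q(M_Y)\qquad\text{for all $n\ge1$ and all $X\preceq Y$ in $\R^n$}.
\]
We assume neither positivity nor any invariance of $Q$. To our knowledge, monotone forms other than the positive combinations of these three have not been studied. For $-1\le\rho<1$, define
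\begin{equation}\label{eq:defC}
\cC_\rho(F)=w_0(F)+c_\rho\sum_{k\ge2}(1-\rho^{k-1})\,w_k(F),
\qquad
c_\rho=\frac12+\frac12\sqrt{\frac{1+\rho}{1-\rho}},
\end{equation}
and let $\cC_1=w_0$. Then $\cC_1$, $\cC_0$ and $\cC_{-1}$ are the forms attached to the three projections. Since
\begin{equation}\label{eq:kappa}
\frac1{c_\rho}=1-\frac{\rho}{1+\bar\rho},
\end{equation}
formula \eqref{eq:mehler} gives, for $\rho\notin\{0,1\}$, an expression that does not involve chaos expansions:
\begin{equation}\label{eq:plain}
\frac{\cC_\rho(f(X))}{c_\rho}=\E\left[f(X)^2\right]-\frac{\E\left[f(X)f(X^\rho)\right]-\bar\rho\,(\E f(X))^2}{\rho}.
\end{equation}

Our first result is that Chevet's inequality persists along this family. The hypotheses on $f$ are those of \cite[Theorem 1.3]{GS}, and that theorem is the case $\rho=0$.

\begin{theorem}\label{thm:family}
Let $\lambda\in\R$, and let $f:\R^n\to\R$ be a $C^2$ function which has moderate growth together with its first and second derivatives. Assume that, on all of $\R^n$,
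\begin{enumerate}[(a)]
\item $f(x+u\one)=f(x)+u$ for every $u\in\R$,
\item $\partial_if\ge0$ for every $i$,
\item $\partial_{ij}^2f\le0$ for $i\ne j$,
\item $f(x)\ge\max_ix_i$,
\item $\partial_if\,\partial_jf+\lambda\,\partial^2_{ij}f\le0$ for $i\ne j$.
\end{enumerate}
If $X\preceq Y$ in $\R^n$, then for every $\rho\in[-1,1)$,
\[
\cC_\rho\big(f(X)+c_\rho\lambda\big)\le \cC_\rho\big(f(Y)+c_\rho\lambda\big).
\]
\end{theorem}

\begin{corollary}\label{cor:max}
If $X\preceq Y$ in $\R^n$, $\mu\in[0,\infty)^n$ and $\rho\in[-1,1]$, then
\[
\cC_\rho\Big(\max_{i\in[n]}(X_i+\mu_i)\Big)\le \cC_\rho\Big(\max_{i\in[n]}(Y_i+\mu_i)\Big).
\]
In particular, every $\cC_\rho$ is monotone.
\end{corollary}

Both statements are proved in Section \ref{sec:family}. Our main result is that these inequalities generate all the others.

\begin{theorem}\label{thm:main}
A continuous quadratic form $Q$ on $\D$ is monotone if and only if
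\begin{equation}\label{eq:rep}
Q=\int_{[-1,1]}\cC_\rho\,\dd m(\rho)
\end{equation}
for a finite positive measure $m$ on $[-1,1]$. The measure $m$ is unique.
\end{theorem}

By uniqueness, the $\cC_\rho$ span the extreme rays of the cone of monotone forms, so none of them is a mixture of the others. The theorem also shows that Chevet's inequality has no analogue in which the first two or more non-constant chaoses are removed. On the other hand, it has an analogue for fractional Sobolev norms, up to a sharp exponent.

\begin{corollary}\label{cor:proj}
\begin{enumerate}[(i)]
\item Let $\Pi\neq0$ be an orthogonal projection of $\mathrm{L}^2$. Then $\|\Pi M_X\|_2\le\|\Pi M_Y\|_2$ holds for all $X\preceq Y$, in every dimension, if and only if $\Pi$ is $J_0$, $\mathrm{Id}-J_1$ or $\sum_{k\ge0}J_{2k}$.
\item Let $0<\alpha\le1$. There is a constant $K$ for which the form $Kw_0+\sum_{k\ge2}(k-1)^\alpha w_k$ is monotone if and only if $\alpha<1/2$.
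\end{enumerate}
\end{corollary}

Theorem \ref{thm:main} and Corollary \ref{cor:proj} are proved in Section \ref{sec:main}. We first show that a monotone form is a weighted sum $\sum_ka_kw_k$. A configuration of five almost collinear points then gives the shifted sequence $(a_{k+1})$ the sign property of a Dirichlet form, which leads to a formula of L\'evy--Khintchine type. Finally, two perturbations of a segment remove the diffusion term from this formula and produce the constant $c_\rho$.

We also consider the extremal problem of \cite{GS}. Let $S$ be the Gaussian vector in $\R^n$, $n\ge2$, attached to the regular simplex: its variances are $1$ and its correlations are $-1/(n-1)$. Mulgund \cite[Theorem 1.1]{Mulgund} proved that every Gaussian vector $X$ in $\R^n$ with unit variances satisfies
\begin{equation}\label{eq:mulgund}
\PP(M_X>t)\le\PP(M_S>t)\qquad\text{for all }t\in\R.
\end{equation}
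Hence $S$ maximizes $\cC_1(M_X)$ among these vectors. It also follows that $S$ maximizes $\cC_0(M_X)$, as predicted by the second inequality of \cite[Conjecture 1.7]{GS}; see Remark \ref{rem:simplex}. This property fails as soon as the parameter is below Chevet's value, even among the block diagonal covariances of \cite[Theorem 1.8]{GS}.

\begin{theorem}\label{thm:simplex}
Let $-1\le\rho<0$, let $X=(g_1,-g_1,\dots,g_n,-g_n)$, and let $S$ be the simplex vector in $\R^{2n}$. If $n$ is large enough, depending on $\rho$, then $\cC_\rho(M_X)>\cC_\rho(M_S)$.
\end{theorem}

The proof is in Section \ref{sec:simplex}. We do not know whether $S$ is always the maximizer when $0<\rho<1$.

\section{The new inequalities via an interpolation formula}\label{sec:family}

We follow the interpolation scheme of \cite{Chatterjee,GS}, applied to two correlated copies of the vector. We shall use the identities
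\begin{equation}\label{eq:rows}
\sum_{j=1}^n\partial_jf=1,\qquad \sum_{j=1}^n\partial_{ij}^2f=0\quad(i\in[n]),
\end{equation}
which are obtained by differentiating (a).

\subsection{A subadditivity property.}
For $\rho\in[-1,1)\setminus\{0\}$ and $x,y\in\R^n$, put
\[
D_\rho(x,y)=f(x)+\frac{\bar\rho f(y)-f(\rho x+\bar\rho y)}{\rho}.
\]
The next lemma takes the place of the inequality $\proj_{\HH_X^\perp}f(X)\ge0$ used in \cite{GS}.

\begin{lemma}\label{lem:defect}
If $f$ is $C^2$ and satisfies \textup{(a)--(d)}, then $D_\rho\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rows} and (c), for every $v\in\R^n$,
\[
\sum_{i,j}v_iv_j\,\partial^2_{ij}f=-\frac12\sum_{i\ne j}(v_i-v_j)^2\,\partial^2_{ij}f\ge0,
\]
so $f$ is convex. By \eqref{eq:rows}, (b) and (d),
\begin{equation}\label{eq:grad}
\langle\nabla f(z),x\rangle\le\max_ix_i\le f(x)\qquad(x,z\in\R^n).
\end{equation}
The case $z=x$ shows that $t\mapsto f(tx)/t$ is non-increasing on $(0,\infty)$ for every $x$.

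If $0<\rho<1$, then $\rho+\bar\rho\ge1$, and therefore
\[
f(\rho x+\bar\rho y)\le(\rho+\bar\rho)\,f\Big(\frac{\rho x+\bar\rho y}{\rho+\bar\rho}\Big)\le\rho f(x)+\bar\rho f(y).
\]
If $-1\le\rho<0$, then
\[
\bar\rho f(y)\le f(\bar\rho y)\le f(\rho x+\bar\rho y)+|\rho|f(x).
\]
Here the first inequality uses $0\le\bar\rho\le1$ and $f(0)\ge0$, and the second uses \eqref{eq:grad} and the mean value theorem. In both cases, dividing by $\rho$ gives $D_\rho(x,y)\ge0$.
\end{proof}

\subsection{The interpolation formula for two copies.}

\begin{proposition}\label{prop:path}
Let $f$ be a $C^2$ function satisfying \textup{(a)}, which has moderate growth together with its first and second derivatives. Let $X,Y$ be independent Gaussian vectors in $\R^n$, let $\lambda\in\R$ and $\rho\in[-1,1)\setminus\{0\}$, and put
\[
Z_t=\sqrt{1-t}\,X+\sqrt t\,Y,\qquad\varphi(t)=\cC_\rho\big(f(Z_t)+c_\rho\lambda\big).
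\]
Then $\varphi$ is continuous on $[0,1]$ and, for $0<t<1$,
\[
\varphi'(t)=\frac{c_\rho}2\sum_{i\ne j}\big(\dd_X(i,j)^2-\dd_Y(i,j)^2\big)A_{ij},
\]
where, writing $Z=Z_t$,
\begin{equation}\label{eq:A}
\begin{split}
A_{ij}={}&\E\left[D_\rho(Z,Z')\,\partial_{ij}^2f(Z)\right]
+\E\left[\big(\partial_if\,\partial_jf+\lambda\,\partial^2_{ij}f\big)(Z)\right]\\
&-\E\left[\partial_if(Z)\,\partial_jf(Z^\rho)\right].
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Gamma_r(t)=\E[f(Z_t)f(Z_t^r)]$. By \eqref{eq:defC} and \eqref{eq:plain},
\begin{equation}\label{eq:phi}
\frac{\varphi(t)}{c_\rho}=\Gamma_1(t)-\frac1\rho\Gamma_\rho(t)+\frac{\bar\rho}\rho\Gamma_0(t)+2\lambda\,\E f(Z_t)+c_\rho\lambda^2,
\end{equation}
which is continuous in $t$. Put $\Delta_{ij}=\E[Y_iY_j]-\E[X_iX_j]$. Gaussian integration by parts gives the usual formula
\[
\frac{\dd}{\dd t}\E f(Z_t)=\frac12\sum_{i,j}\Delta_{ij}\,\E\left[\partial^2_{ij}f(Z)\right].
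\]
We apply the same formula in $\R^{2n}$ to the function $f(x)f(y)$ and the vector $(Z_t,Z_t^r)$, whose covariance has derivative
$\left(\begin{smallmatrix}\Delta&r\Delta\\ r\Delta&\Delta\end{smallmatrix}\right)$.
As the pair $(Z,Z^r)$ is exchangeable, we get
\[
\Gamma_r'(t)=\sum_{i,j}\Delta_{ij}\Big(\E\left[f(Z^r)\,\partial^2_{ij}f(Z)\right]+r\,\E\left[\partial_if(Z)\,\partial_jf(Z^r)\right]\Big).
\]
Taking $r=1,\rho,0$ and using \eqref{eq:phi} yields $\varphi'(t)=c_\rho\sum_{i,j}\Delta_{ij}A_{ij}$.

The matrix $A$ is symmetric. By \eqref{eq:rows}, its $i$-th row has sum $\E\partial_if(Z)-\E\partial_if(Z)=0$. The result now follows from
\[
2\Delta_{ij}=\Delta_{ii}+\Delta_{jj}+\dd_X(i,j)^2-\dd_Y(i,j)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:family}}
By \eqref{eq:mehler}, each side depends only on the law of the vector involved, so we may take $X$ and $Y$ independent. Let $\rho\ne0$ and $i\ne j$. Each of the three terms in \eqref{eq:A} is non-positive: the first by Lemma \ref{lem:defect} and (c), the second by (e), and the third by (b). Hence $\varphi'\ge0$ and $\varphi(0)\le\varphi(1)$. The case $\rho=0$ follows by letting $\rho\to0$ in \eqref{eq:defC}.\qed

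\subsection{Application}
As in \cite{GS}, take $f(x)=\beta^{-1}\log\sum_k\e^{\beta(x_k+\mu_k)}$ with $\beta>0$. Then $\partial_if>0$ and $\partial^2_{ij}f=-\beta\,\partial_if\,\partial_jf$ for $i\ne j$. Since the $\mu_k$ are non-negative, (a)--(e) hold with $\lambda=1/\beta$. As $\beta\to\infty$, $f$ converges uniformly to $\max_k(x_k+\mu_k)$. For $\rho<1$ the form $\cC_\rho$ is continuous on $\mathrm{L}^2$, which proves Corollary \ref{cor:max} in that case.

Next, $(2(1-\rho))^{-1/2}\le c_\rho\le(1-\rho)^{-1/2}$ and $1-\rho^{k-1}\le\min(2,k(1-\rho))$. Therefore, for $k\ge2$,
\begin{equation}\label{eq:bound}
0\le c_\rho(1-\rho^{k-1})\le\min\big(\sqrt{2k},\,k\sqrt{1-\rho}\big).
\end{equation}
Thus $\cC_\rho(F)\to\cC_1(F)$ as $\rho\to1$ for every $F\in\D$, which gives the case $\rho=1$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By \eqref{eq:bound}, $0\le\cC_\rho(F)\le\|F\|_\D^2$ for all $\rho$. So \eqref{eq:rep} defines a continuous form, and this form is monotone by Corollary \ref{cor:max}. For the converse, we fix a monotone form $Q$ and denote by $B$ its symmetric bilinear form.

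\subsection{Reduction to a sequence of weights.}
We first allow non-negative means. The idea of approximating constants by Gaussian maxima is due to Vitale \cite{Vitale}.

\begin{lemma}\label{lem:means}
If $X\preceq Y$ and $\mu\in[0,\infty)^n$, then
\[
Q\big(\max_i(X_i+\mu_i)\big)\le Q\big(\max_i(Y_i+\mu_i)\big).
\]
Moreover, $Q(|g_1|)\le Q(\max(|g_1|,\eps))$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Recall that $F\mapsto F_+$ is continuous on $\D$. As for ordinary Sobolev spaces, this holds because the gradient of $F_+$ is $\one_{\{F>0\}}\nabla F$, and $\nabla F=0$ almost surely on $\{F=0\}$. Consequently, taking the maximum is a continuous map from $\D^n$ to $\D$.

Let $(\xi_l)$ be an orthonormal sequence in $\HH$, orthogonal to $g_1$, $\HH_X$ and $\HH_Y$. For $N\ge2$ put
\[
\ell_N=\E\max_{l\le N}\xi_l,\qquad W_N=\ell_N^{-1}\max_{l\le N}\xi_l.
\]
Then $\|W_N-1\|_\D^2\le2\sum_kk\,w_k(W_N)=2/\ell_N^2\to0$. We have
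\[
(X_i+\mu_i\xi_l/\ell_N)_{i\le n,\,l\le N}\preceq(Y_i+\mu_i\xi_l/\ell_N)_{i\le n,\,l\le N},
\]
and the maxima of these vectors are $\max_i(X_i+\mu_iW_N)$ and $\max_i(Y_i+\mu_iW_N)$. Letting $N\to\infty$ proves the first claim. The second follows in the same way from
\[
(g_1,-g_1,0,\dots,0)\preceq(g_1,-g_1,\eps\xi_1/\ell_N,\dots,\eps\xi_N/\ell_N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:diag}
There are real numbers $a_k=O(k)$, with $a_1=0$, such that $Q=\sum_{k\ge0}a_kw_k$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of all variables $\max_i(X_i+\mu_i)$ with $\mu_i\ge0$. It is stable under addition. For each unit vector $\xi\in\HH$, its span contains $1$, $\xi$ and all the $(\xi-x)_+$, $x\in\R$. Approximating $h_k'$ by step functions, we see that its closed span in $\D$ contains $h_k(\xi)$. This closed span is therefore $\D$.

An orthogonal transformation $O$ of $\HH$ induces an isometry of $\D$, which sends $u(\xi_1,\dots,\xi_d)$ to $u(O\xi_1,\dots,O\xi_d)$. The vectors $(X_i)$ and $(OX_i)$ have the same distances, so this isometry preserves $Q$ on $\mathcal K$, by Lemma \ref{lem:means}. By polarization it preserves $B$ on $\mathcal K\times\mathcal K$, hence on $\D\times\D$.

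It follows that, for unit vectors $\xi,\zeta$, the number $B(h_k(\xi),h_l(\zeta))$ is a function $b_{kl}(r)$ of $r=\E[\xi\zeta]$. Take $\zeta_j=rg_1+\bar rg_j$, $j\ge2$. For every unit vector $\xi$,
\[
\E[h_l(\zeta_j)h_l(\xi)]=(\E[\zeta_j\xi])^l\longrightarrow r^l\,\E[h_l(g_1)h_l(\xi)]\qquad(j\to\infty).
\]
So $h_l(\zeta_j)\to r^lh_l(g_1)$ weakly in the $l$-th chaos, hence weakly in $\D$. This gives $b_{kl}(r)=r^lb_{kl}(1)$. Exchanging the roles of the two variables gives $b_{kl}(r)=r^kb_{kl}(1)$. Therefore $b_{kl}=0$ for $k\ne l$ and, with $a_k=b_{kk}(1)$,
\[
B(h_k(\xi),h_k(\zeta))=a_k\,\E[h_k(\xi)h_k(\zeta)].
\]
Continuity of $Q$ gives $a_k=O(k)$, and then $Q=\sum_ka_kw_k$ by density. Finally, in dimension one we have $0\preceq g_1\preceq0$, so $a_1=Q(g_1)=0$.
\end{proof}

\subsection{Five almost collinear points.}
Let $\D_1$ be the space of functions $u=\sum_k\hat u_kh_k$ on $\R$ such that $u(g_1)\in\D$, with the induced norm. Since $g_2h_k(g_1)$ is a unit vector of the chaos of order $k+1$, the formula
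\[
\cE(u,v)=B\big(g_2u(g_1),\,g_2v(g_1)\big)=\sum_{k\ge0}a_{k+1}\hat u_k\hat v_k
\]
defines a continuous symmetric bilinear form on $\D_1$.

\begin{proposition}\label{prop:sign}
For every real polynomial $p$, one has $\cE(p_+,p_-)\le0$.
\end{proposition}

\begin{proof}
Each of $p_+$ and $p_-$ is a finite sum of functions $|p|\one_I$, where $I$ is a connected component of $\{p\ne0\}$. No component occurs in both sums. Each $|p|\one_I$ is a limit in $\D_1$ of non-negative functions of $C_c^\infty(I)$. So it is enough to prove that $\cE(u,v)\le0$ when $u,v\in C_c^\infty(\R)$ are non-negative and the support of $u$ lies strictly to the left of that of $v$.

Fix $\eta>0$ smaller than half the distance between the supports. For $x\in\operatorname{supp}u$ and $y\in\operatorname{supp}v$, let
\[
(x_1,x_2,x_3,x_4)=(x,\,x+\eta,\,y,\,y+\eta),\qquad \mu_j=L-\sum_{1\le l\le j}x_l\quad(0\le j\le4),
\]
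where the constant $L$ is so large that the $\mu_j$ are non-negative for all such $x,y$. For $0<\eps\le1$, consider the two vectors, indexed by $j=0,\dots,4$,
\[
X^\pm=(0,\ g_1+\eps g_2,\ 2g_1,\ 3g_1\pm\eps g_2,\ 4g_1).
\]
Their distances agree except for the pair $(1,3)$, and $X^+\preceq X^-$. By Lemma \ref{lem:means},
\begin{equation}\label{eq:five}
Q\big(\max_j(X_j^++\mu_j)\big)\le Q\big(\max_j(X_j^-+\mu_j)\big).
\end{equation}

Put $t^\pm=(\eps,-\eps,\pm\eps,\mp\eps)$. The successive increments of $j\mapsto X_j^\pm+\mu_j$ are $g_1-x_l+t_l^\pm g_2$, $l=1,\dots,4$. On the event $\{2\eps|g_2|<\eta\}$ they decrease with $l$, so on this event the maximum equals
\[
F^\pm=L+\sum_{l=1}^4\big(g_1-x_l+t_l^\pm g_2\big)_+ .
\]
The maximum and $F^\pm$ are functions of $(g_1,g_2)$ whose Lipschitz constants and values at the origin are bounded uniformly in $x,y,\eps$. Hence the squared $\D$-norm of their difference is at most a constant times
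\[
\E\left[(1+g_1^2+g_2^2)\one_{\{2\eps|g_2|\ge\eta\}}\right]=o(\eps^4).
\]
By \eqref{eq:five} and the continuity of $Q$, we get $Q(F^+)-Q(F^-)\le o(\eps^2)$ as $\eps\to0$, uniformly in $x$ and $y$.

Let $V_z=\frac12\big[(g_1-z+\eps g_2)_+-(g_1-z-\eps g_2)_+\big]$. Then
\[
F^\pm=F^{\mathrm{ev}}+(V_x-V_{x+\eta})\pm(V_y-V_{y+\eta}),
\]
where $F^{\mathrm{ev}}$ does not depend on the sign and is even in $g_2$. The $V_z$ are odd in $g_2$. Since $B$ is invariant under $g_2\mapsto-g_2$, we have $B(F^{\mathrm{ev}},V_z)=0$, and so
\begin{equation}\label{eq:cross}
4B(V_x-V_{x+\eta},\,V_y-V_{y+\eta})=Q(F^+)-Q(F^-)\le o(\eps^2).
\end{equation}

The map $z\mapsto V_z$ is continuous with values in $\D$, and
\[
V_x-V_{x+\eta}=\frac{\eps g_2}2\int_{-1}^1\one_{\{x<g_1+s\eps g_2\le x+\eta\}}\,\dd s.
\]
With $u_\eta(z)=\eta^{-1}\int_{z-\eta}^zu$, it follows that
\[
\frac1{\eps\eta}\int u(x)(V_x-V_{x+\eta})\,\dd x=\frac{g_2}2\int_{-1}^1u_\eta(g_1+s\eps g_2)\,\dd s.
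\]
Since $u_\eta\in C_c^\infty(\R)$, the right side tends to $g_2u_\eta(g_1)$ in $\D$ as $\eps\to0$. The same holds for $v$. We integrate \eqref{eq:cross} against $u(x)v(y)\ge0$, divide by $4\eps^2\eta^2$ and let $\eps\to0$. This gives $\cE(u_\eta,v_\eta)\le0$. Finally, $u_\eta\to u$ and $v_\eta\to v$ in $\D_1$ as $\eta\to0$.
\end{proof}

\subsection{An integral formula for the weights.}
The next proof combines two classical arguments. One is the Beurling--Deny criterion for the positivity of a resolvent, see \cite[Section 1.3]{Davies}. The other is the description of positive Hermite multipliers by Sarmanov and Bratoeva \cite{SB}.

\begin{lemma}\label{lem:levy}
There are $b\in\R$ and a positive measure $\nu$ on $[-1,1)$, with $\int(1-\rho)\,\dd\nu<\infty$, such that
\begin{equation}\label{eq:levy}
a_k=b(k-1)+\int_{[-1,1)}(1-\rho^{k-1})\,\dd\nu(\rho)\qquad(k\ge2).
\end{equation}
Moreover, $a_k/k\to b$ as $k\to\infty$.
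\end{lemma}

\begin{proof}
By Lemma \ref{lem:diag}, we can choose $K\ge0$ such that $\alpha_k=a_{k+1}+Kk\ge0$ for all $k\ge0$. Note that $\alpha_0=0$. The form
\[
\cE_K(u,v)=\sum_k\alpha_k\hat u_k\hat v_k=\cE(u,v)+K\,\E[u'(g_1)v'(g_1)]
\]
is positive semidefinite. It still satisfies Proposition \ref{prop:sign}, since $(p_+)'(p_-)'=0$ almost everywhere.

Fix $t>0$ and put $\tau_k=(1+t\alpha_k)^{-1}$. Let $T$ be the linear map on polynomials with $Th_k=\tau_kh_k$. If $p\ge0$ on $\R$ and $u=Tp$, then
\begin{align*}
0\le\E[(p\,u_-)(g_1)]&=\E[(u\,u_-)(g_1)]+t\,\cE_K(u_+,u_-)-t\,\cE_K(u_-,u_-)\\
&\le-\E[u_-(g_1)^2].
\end{align*}
Hence $Tp\ge0$. Now $T$ sends $x^k$ to $\tau_kx^k$ plus terms of lower degree. If $p=\sum_kp_kx^k$ is non-negative, we apply $T$ to $x\mapsto p(x/y)$, evaluate at $y$, and let $y\to\infty$. This gives $\sum_kp_k\tau_k\ge0$. By Hamburger's moment theorem, there is a positive measure $\theta_t$ on $\R$ with $\tau_k=\int\rho^k\,\dd\theta_t$ for all $k\ge0$. Its moments are bounded, so it is carried by $[-1,1]$.

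The positive measure $\dd\omega_t=t^{-1}(1-\rho)\,\dd\theta_t$ satisfies, for $k\ge1$,
\[
\int(1+\rho+\dots+\rho^{k-1})\,\dd\omega_t=\frac{1-\tau_k}t=\frac{\alpha_k}{1+t\alpha_k}.
\]
In particular its mass is at most $\alpha_1$. Let $\omega$ be a weak limit of $\omega_t$ along a sequence $t\to0$. Then $\alpha_k=\int(1+\dots+\rho^{k-1})\,\dd\omega$. This is \eqref{eq:levy}, with $b=\omega(\{1\})-K$ and $\dd\nu=(1-\rho)^{-1}\dd\omega$ on $[-1,1)$. The last claim follows by dominated convergence, because $0\le(1-\rho^{k-1})/k\le1-\rho$.
\end{proof}

\subsection{Two perturbations of a segment.}
Let $\phi$ be the standard Gaussian density. For $\eps\ge0$, let $F_\eps=\max(|g_1|,\eps)$, so that $F_0=|g_1|$. The second derivative of $x\mapsto\max(|x|,\eps)$ is $\delta_\eps+\delta_{-\eps}$. Two integrations by parts therefore give
\begin{equation}\label{eq:coef}
k(k-1)\,w_k(F_\eps)=\phi(\eps)^2\big(h_{k-2}(\eps)+h_{k-2}(-\eps)\big)^2\qquad(k\ge2).
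\end{equation}
Since $h_{2j}(0)^2=4^{-j}\binom{2j}j$ and $h_{2j+1}(0)=0$, we have $w_k(F_0)=O(k^{-5/2})$.

\begin{lemma}\label{lem:b}
In \eqref{eq:levy}, $b=0$.
\end{lemma}

\begin{proof}
For $0<\eps<1$, a flat triangle lies between two segments:
\[
(g_1,-g_1,0)\preceq(g_1,-g_1,\eps g_2)\preceq\sqrt{1+\eps^2}\,(g_1,-g_1,0).
\]
The maximum of the middle vector is $F_0+R$, where $R=(\eps g_2-|g_1|)_+$. Put $\sigma_k=w_k(F_0+R)-w_k(F_0)$. By monotonicity,
\begin{equation}\label{eq:sandwich}
0\le\sum_ka_k\sigma_k\le\eps^2Q(F_0).
\end{equation}
The event $\{R>0\}$ has probability $\arctan(\eps)/\pi$. Computing gradients, we find, as $\eps\to0$,
\begin{equation}\label{eq:energy}
\sum_kk\,\sigma_k=-(1-\eps^2)\,\PP(R>0)=-\frac\eps\pi+o(\eps).
\end{equation}
We also have
\[
\sum_kw_k(R)\le\eps^2\,\E\left[g_2^2\one_{\{R>0\}}\right]=O(\eps^3),\qquad
\sum_kk\,w_k(R)=O(\eps).
\]
Now $|\sigma_k|\le w_k(R)+2\sqrt{w_k(R)w_k(F_0)}$. So $\sigma_k=o(\eps)$ for each fixed $k$. Moreover, by the Cauchy--Schwarz inequality,
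\begin{align*}
\sum_kk\sqrt{w_k(R)w_k(F_0)}\le{}&\Big(\sum_kw_k(R)\Big)^{1/2}\Big(\sum_{k\le\eps^{-2}}k^2w_k(F_0)\Big)^{1/2}\\
&+\Big(\sum_kk\,w_k(R)\Big)^{1/2}\Big(\sum_{k>\eps^{-2}}k\,w_k(F_0)\Big)^{1/2}.
\end{align*}
The two sums involving $F_0$ on the right are $O(\eps^{-1})$ and $O(\eps)$ respectively. Hence $\sum_kk|\sigma_k|=O(\eps)$. Since $a_k-bk=o(k)$, it follows that $\sum_k(a_k-bk)\sigma_k=o(\eps)$. By \eqref{eq:energy}, $\sum_ka_k\sigma_k=-b\eps/\pi+o(\eps)$, and \eqref{eq:sandwich} forces $b=0$.
\end{proof}

\begin{lemma}\label{lem:a0}
One has $\int_{[-1,1)}c_\rho^{-1}\,\dd\nu(\rho)\le a_0$.
\end{lemma}

\begin{proof}
For $|r|<1$, Mehler's formula states that $\phi(x)\phi(y)\sum_jr^jh_j(x)h_j(y)$ is the joint density of two standard Gaussian variables with correlation $r$. Together with \eqref{eq:coef}, it gives
\[
\Psi_\eps(r):=\sum_{k\ge2}k(k-1)\,w_k(F_\eps)\,r^{k-2}
=\frac{\e^{-\eps^2/(1+r)}+\e^{-\eps^2/(1-r)}}{\pi\sqrt{1-r^2}}.
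\]
Thus $\Psi_\eps\le\Psi_0$, and $\eps^{-2}(\Psi_0-\Psi_\eps)(r)\to\frac2\pi(1-r^2)^{-3/2}$ as $\eps\to0$. Since $\sum_kw_k(F_\eps)<\infty$, we may integrate term by term to obtain
\[
\sum_{k\ge2}(1-\rho^{k-1})\,w_k(F_\eps)=\int_\rho^1\!\int_0^1t\,\Psi_\eps(tr)\,\dd t\,\dd r.
\]
By \eqref{eq:levy} and Lemma \ref{lem:b}, the inequality $Q(F_0)\le Q(F_\eps)$ of Lemma \ref{lem:means} now reads
\[
\int_{[-1,1)}\int_\rho^1\!\int_0^1t\,(\Psi_0-\Psi_\eps)(tr)\,\dd t\,\dd r\,\dd\nu(\rho)\le a_0\big(w_0(F_\eps)-w_0(F_0)\big).
\]
We have $\E F_\eps=\sqrt{2/\pi}+\eps^2/\sqrt{2\pi}+o(\eps^2)$, so the right side is $\frac2\pi a_0\eps^2+o(\eps^2)$. Dividing by $\frac2\pi\eps^2$ and using Fatou's lemma, we get
\[
\int_{[-1,1)}\int_\rho^1\!\int_0^1\frac{t}{(1-t^2r^2)^{3/2}}\,\dd t\,\dd r\,\dd\nu(\rho)\le a_0.
\]
The integral in $t$ equals $1/(\bar r(1+\bar r))$, which is the derivative of $r/(1+\bar r)$. By \eqref{eq:kappa}, the integral in $r$ then equals $1/c_\rho$.
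\end{proof}

\subsection{End of the proof.}
Define $m$ by $\dd m=c_\rho^{-1}\dd\nu$ on $[-1,1)$ and
\[
m(\{1\})=a_0-\int_{[-1,1)}c_\rho^{-1}\,\dd\nu(\rho).
\]
By Lemma \ref{lem:a0}, $m$ is a positive measure of mass $a_0$. By Lemmas \ref{lem:diag}, \ref{lem:levy} and \ref{lem:b}, it satisfies \eqref{eq:rep}.

For uniqueness, note that any $m$ satisfying \eqref{eq:rep} has mass $a_0$ and satisfies
\[
a_{k+2}-a_{k+1}=\int_{[-1,1)}\rho^k\,(1-\rho)c_\rho\,\dd m(\rho)\qquad(k\ge0).
\]
A finite measure on a bounded interval is determined by its moments, and $(1-\rho)c_\rho$ is positive and bounded on $[-1,1)$. So $m$ is determined on $[-1,1)$, and its total mass determines $m(\{1\})$.\qed

\subsection{Application}
We now prove Corollary \ref{cor:proj}.

(i) The three projections have the stated property by Corollary \ref{cor:max}. Conversely, suppose that $Q(F)=\|\Pi F\|_2^2$ is monotone. By Lemma \ref{lem:diag}, $\Pi=\sum_ka_kJ_k$, so each $a_k$ is $0$ or $1$. Since $\Pi\ne0$, the measure $m$ is not zero, and its mass $a_0$ equals $1$. By \eqref{eq:levy} with $b=0$,
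\[
a_2=\int(1-\rho)\,\dd\nu,\qquad a_3=\int(1-\rho^2)\,\dd\nu,\qquad a_4-a_3=\int\rho^2(1-\rho)\,\dd\nu.
\]
If $a_2=0$, then $\nu=0$ and $\Pi=J_0$. If $a_2=1$ and $a_3=0$, then $\nu=\frac12\delta_{-1}$ and $\Pi=\sum_kJ_{2k}$. If $a_2=a_3=1$, then $a_4\le1$ forces $\nu=\delta_0$, and $\Pi=\mathrm{Id}-J_1$.

(ii) By \eqref{eq:rep}, \eqref{eq:bound} and dominated convergence, the weights of a monotone form satisfy $a_k=o(\sqrt k)$. So $\alpha<1/2$ is necessary. For $0<\alpha<1/2$, we use the identity
\[
(k-1)^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\big(1-\e^{-(k-1)t}\big)\frac{\dd t}{t^{1+\alpha}}.
\]
It shows that the form is a mixture of the $\cC_{\e^{-t}}$ when
\[
K=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac1{c_{\e^{-t}}}\,\frac{\dd t}{t^{1+\alpha}}.
\]
This integral is finite because $1/c_{\e^{-t}}\le\min(1,\sqrt{2t})$.\qed

\section{Proof of Theorem \ref{thm:simplex}}\label{sec:simplex}

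Fix $\rho\in[-1,0)$, so that $c=c_\rho\in[\frac12,1)$. Put
\[
\Lambda(F)=(1-c)(\E F)^2+c\,\E[F^2].
\]
By \eqref{eq:defC} and \eqref{eq:mehler}, every Gaussian vector $Z$ satisfies
\begin{equation}\label{eq:split}
\cC_\rho(M_Z)-\Lambda(M_Z)=\frac c{|\rho|}\sum_{k\ge1}\rho^kw_k(M_Z)=\frac c{|\rho|}\operatorname{Cov}(M_Z,M_{Z^\rho}).
\end{equation}

We first bound $\cC_\rho(M_S)$ from above. As in \cite{GS}, we pass to independent coordinates. Let $G=(g_1,\dots,g_{2n})$, and let $\overline G$ be the average of its coordinates. Then $S$ has the law of $\sqrt{2n/(2n-1)}\,(G-\overline G\one)$. Since $\cC_\rho$ gives weight zero to the first chaos,
\[
\cC_\rho(M_S)=\frac{2n}{2n-1}\,\cC_\rho(M_G).
\]
The variable $M_G$ is non-decreasing in each coordinate of $G$, while $\E[M_{G^\rho}\mid G]$ is non-increasing. By Harris' inequality for independent variables, their covariance is non-positive. So \eqref{eq:split} gives $\cC_\rho(M_G)\le\Lambda(M_G)$.

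For $t\ge0$ and $q=\PP(g_1>t)$, we have
\[
\PP(M_X\le t)=(1-2q)^n\le(1-q)^{2n}=\PP(M_G\le t).
\]
Also $\E[(M_G)_-^2]\le\E[g_1^2\one_{\{M_G<0\}}]=4^{-n}$. Hence $0\le\E M_G\le\E M_X$ and $\E[M_G^2]\le\E[M_X^2]+4^{-n}$. As $\E[M_X^2]=O(\log n)$, we conclude that
\begin{equation}\label{eq:upper}
\cC_\rho(M_S)\le\frac{2n}{2n-1}\big(\Lambda(M_X)+4^{-n}\big)=\Lambda(M_X)+O\Big(\frac{\log n}n\Big).
\end{equation}

We now bound $\cC_\rho(M_X)$ from below. The variable $M_X=\max_{i\le n}|g_i|$ is even, so its odd chaos components vanish. By \eqref{eq:split},
\[
\cC_\rho(M_X)\ge\Lambda(M_X)+c\,|\rho|^3\,w_4(M_X).
\]
For $i\le n$, integration by parts and symmetry give
\[
\E[M_Xh_4(g_i)]=\frac12\,\E\left[h_3(|g_i|)\one_{\{|g_i|=M_X\}}\right]=\frac1{2n}\,\E h_3(M_X).
\]
The polynomial $h_3(x)=(x^3-3x)/\sqrt6$ is convex on $[0,\infty)$, and $\E M_X\sim\sqrt{2\log n}$. By the inequalities of Bessel and Jensen, for large $n$,
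\[
w_4(M_X)\ge\frac{h_3(\E M_X)^2}{4n}\sim\frac{(\log n)^3}{3n}.
\]
For fixed $\rho$, the term $c|\rho|^3w_4(M_X)$ therefore exceeds the error term of \eqref{eq:upper} when $n$ is large.\qed

\begin{remark}\label{rem:simplex}
We explain why Mulgund's inequality \eqref{eq:mulgund} gives $\cC_0(M_X)\le\cC_0(M_S)$ for every $X$ in $\R^n$ with unit variances. Let $\xi$ be the point of least norm in the convex hull of $X_1,\dots,X_n$ in $\HH$. Then $M_X-\xi\ge0$ and $\|X_i-\xi\|_2\le1$. Add independent Gaussian variables to the $X_i-\xi$ so as to obtain a vector $\widetilde X$ with unit variances. By Jensen's inequality and \eqref{eq:mulgund},
\[
\cC_0(M_X)\le\E\left[(M_X-\xi)^2\right]\le\E\left[(M_{\widetilde X})_+^2\right]\le\E\left[M_S^2\right].
\]
The last quantity is $\cC_0(M_S)$, because $J_1M_S$ is by symmetry a multiple of $\sum_iS_i=0$.
\end{remark}

\end{document}
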